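\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Tr}{Tr}

\title{Strong rank-revealing QR is P-complete\\ for a constant parameter close to one}
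\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strong rank-revealing QR factorization selects $k$ columns of a matrix so that the entries of $\bR_{11}^{-1}\bR_{12}$ are bounded by a parameter $f$. We prove that there is an absolute constant $f_0>1$ such that finding these columns is P-complete for every fixed rational $f\in(1,f_0]$. Unless $\mathrm{P}=\mathrm{NC}$, no algorithm finds them with polynomial work and polylogarithmic depth. Randomized algorithms, including those that pivot on a sketch, are excluded unless $\mathrm{P}\subseteq\mathrm{RNC}$. The hard matrices are $k\times 2k$, sparse and well conditioned, with bounded integer entries. The constant $f_0$ is very close to one, and the value $f=2$ is not covered. The main step shows, by means of probabilistically checkable proofs, that locally maximizing a quadratic function of binary variables is P-complete even when its integer coefficients and the number of occurrences of each variable are bounded. For $f=1$ we show that the selection problem is PLS-complete.
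\end{abstract}

\section{Introduction}

Column subset selection, interpolative decompositions and null space computations all rely on finding a few columns of a matrix that represent the others with small coefficients. For $\bM\in\R^{m\times n}$, a choice of $k$ columns is described by a permutation $\boldsymbol{\Pi}$ and a partial QR factorization
\begin{equation}\label{eq:qr}
\bM\boldsymbol{\Pi}=\bQ\begin{pmatrix}\bR_{11}&\bR_{12}\\ \mathbf 0&\bR_{22}\end{pmatrix},\qquad \bR_{11}\in\R^{k\times k}.
\end{equation}
The factorization is strong rank-revealing (a strong RRQR) with parameter $f\ge1$ if the singular values of $\bR_{11}$ and $\bR_{22}$ match those of $\bM$ up to a polynomial factor and
\begin{equation}\label{eq:strong}
|(\bR_{11}^{-1}\bR_{12})_{i,j}|\le f\qquad\text{for all } i,j.
\end{equation}
Gu and Eisenstat \cite{GE} obtain it by interchanging columns as long as $|\det\bR_{11}|$ grows by more than a factor $f$. For every fixed $f>1$ this takes polynomial time. The same procedure computes dominant submatrices \cite{GOSTZ} and barycentric spanners \cite{AK}. Recent analyses are given in \cite{DGTY,OK}.

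Each interchange depends on the previous ones, and much work has gone into shortening this chain. Tournament pivoting \cite{DGGX} and sketching from the right \cite{FG} replace the search by smaller ones, but their guarantees for \eqref{eq:strong} grow with the dimensions. Grigori and Xue \cite{GX} keep the parameter constant. They show that an $\epsilon$-embedding $\boldsymbol{\Omega}$ of the range of $\bM$ nearly preserves the ratio of the volumes of two submatrices that differ in one column. Pivots computed from $\boldsymbol{\Omega}\bM$ with parameter $f$ are then valid for $\bM$ with parameter $f\sqrt{(1+\epsilon)/(1-\epsilon)}$, which can be any constant larger than one. Forming the sketch and factoring $\bM\boldsymbol{\Pi}$ both parallelize well. What remains is the strong RRQR of the sketch, which they propose to run on a single processor.

In this paper we ask whether this remaining step can be parallelized, or replaced by any other method with the same guarantee. We show that for small constant parameters it cannot, unless all polynomial-time computation can be parallelized. There is an absolute constant $f_0>1$ such that any Boolean circuit with given inputs can be converted, in polylogarithmic depth, into a sparse matrix
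\begin{equation}\label{eq:M}
\bM=\begin{pmatrix}\bI_k&\bI_k+\bB\end{pmatrix},\qquad \|\bB\|_2\le 1/10,
\end{equation}
for which exactly one set of $k$ columns satisfies \eqref{eq:strong} with $f=f_0$. This set reveals the output of the circuit (Theorem~\ref{th:main}). We also show that finding columns with $f=1$ is PLS-complete (Theorem~\ref{th:pls}). Both are worst-case statements about condition \eqref{eq:strong}. The singular value bounds alone are easy to meet on \eqref{eq:M}, and so is \eqref{eq:strong} with $f=2$.

Earlier hardness results for pivoting concern either one algorithm or a global optimum. Gaussian elimination with pivoting \cite{Va} and the Householder and Givens methods \cite{LMM} are P-complete, but this leaves room for other algorithms that produce an equally good factorization. Maximizing the volume globally is NP-hard \cite{CM}, but \eqref{eq:strong} only requires a local maximum. The closest work that we know is that of Sch\"affer and Yannakakis \cite{SY}. They prove that finding a locally maximal cut is PLS-complete in weighted graphs and P-complete in unweighted graphs. Together with our Lemma~\ref{lem:matrix}, this gives the result for $f=1$, and P-hardness for $f=1+k^{-O(1)}$.

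For a constant $f$ we need a hard local search problem in which the total weight on each variable is bounded. Theorem~\ref{th:quad} provides one, and it is our main technical contribution. The difficulty is that interactions in a local search problem act in both directions. A gate must outweigh the gates that read it, so with bounded weights the number of copies of a value decreases geometrically along the circuit. If one simply makes more copies, a wrong value can be held in place by its own copies. We instead copy an encoding of the whole computation performed so far, and we let a bit interact with its copies only when a local test accepts. The tests are built so that an accepting test rarely contains \emph{any} wrong bit, even relative to the number of wrong bits.

The encoding is assembled from standard parts of the theory of probabilistically checkable proofs (PCPs): arithmetization \cite{BFLS}, the quadratic Hadamard code and low-degree testing \cite{ALMSS}, the complete graph linearity test \cite{ST}, composition with decoding \cite{AS,DH}, and degree reduction by expanders \cite{PY}. The property we need is related to strong soundness with canonical proofs \cite{DGG,Pa} and to relaxed local correction \cite{GRR}. It differs in that all queried bits are protected at once, with an error much smaller than the inverse of their number. PCPs have been combined with local moves before, in reconfiguration problems \cite{HO}.

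Section~\ref{sec:pre} fixes the notation and states the results that we cite. Section~\ref{sec:vol} expresses a quadratic function through ratios of volumes. Section~\ref{sec:enc} constructs the encoding. Section~\ref{sec:main} gives the reduction and proves the main theorems.

\section{Preliminaries}\label{sec:pre}

We recall the selection problem, the complexity classes involved, and three known results used in Section~\ref{sec:enc}.

\subsection{Notations}

We write $[k]=\{1,\dots,k\}$. The submatrix of $\bM$ with columns $S$ is $\bM_S$, and the one with rows $Y$ and columns $X$ is $\bM_{Y,X}$. For two words or functions, $\dist$ is the fraction of positions at which they differ. Random choices are uniform and independent unless stated otherwise.

A \emph{quadratic function} is a map
\[
\cE(x)=\sum_i h_ix_i+\sum_{i<j}J_{ij}x_ix_j,\qquad x\in\{0,1\}^k,
\]
with integer coefficients. Setting $J_{ji}=J_{ij}$, we define its \emph{weight} as $\max_i\big(|h_i|+\sum_{j\ne i}|J_{ij}|\big)$. A point is a \emph{local maximum} if no change of a single bit increases $\cE$. We identify $x$ with its support $X\subseteq[k]$.

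\subsection{Strong rank-revealing QR factorization}

Let $\bM\in\R^{k\times n}$ have rank $k$. We call a set $S$ of $k$ columns \emph{$f$-dominant} if $\bM_S$ is invertible and all entries of $\bM_S^{-1}\bM$ have absolute value at most $f$. For $f\ge 1$, this is condition \eqref{eq:strong} for the pivots $S$. By Cramer's rule, it says that no interchange of one column multiplies $|\det\bM_S|$ by more than $f$. In particular, a set of maximal volume is $1$-dominant.

\subsection{Parallel complexity and local search}

A map is \emph{computable in} NC if it is computed by uniform Boolean circuits of polynomial size and polylogarithmic depth. The randomized version of NC is RNC. In the \emph{circuit value problem}, one is given definitions of bits $w_1,\dots,w_s$, each of which is a constant or the NAND of two earlier bits, and one asks for $w_s$. This problem is P-complete \cite{GHR}. We call a search problem P-complete if it is solvable in polynomial time and the circuit value problem reduces to it in NC, whichever solution is returned.

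The class PLS \cite{JPY} consists of the problems of finding a local optimum when a starting point, the objective and an improving neighbor are computable in polynomial time. Finding a local maximum of a quadratic function with coefficients written in binary is PLS-complete, since it includes finding a locally maximal weighted cut \cite{SY}.

\subsection{Local tests and expanders}

\begin{theorem}[Linearity test \cite{BCHKS}]\label{th:blr}
Let $V$ be a finite vector space over $\F_2$, and let $y:V\to\F_2$ be at distance $\mu$ from the nearest linear form. Then $y(g)+y(g')\ne y(g+g')$ for at least a fraction $\mu$ of the pairs $(g,g')$.
\end{theorem}

\begin{theorem}[Low-degree test \cite{ALMSS,FS}]\label{th:ldt}
There are absolute constants $0<c\le1/20$ and $C\ge 8$ with the following property. Let $\K$ be a finite field with at least $Cd^3$ elements, and let $g:\K^p\to\K$. Suppose that the distance of $t\mapsto g(x+tb)$ from the polynomials of degree at most $d$, averaged over $x,b\in\K^p$, is at most $c$. Then $g$ is within distance $2c$ of a polynomial of total degree at most $d$.
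\end{theorem}

\begin{theorem}[Expanders, see \cite{HLW}]\label{th:exp}
For every $\lambda>0$ there is $D\ge3$ such that, on any given vertex set, one can construct in NC a $D$-regular multigraph whose averaging operator has norm at most $\lambda$ on functions of mean zero.
\end{theorem}

These graphs are obtained from the Margulis--Gabber--Galil graphs by merging vertices, adding loops and taking a constant power.

\section{Ratios of volumes and quadratic functions}\label{sec:vol}

In this section we turn a quadratic function into a matrix of the form \eqref{eq:M}. Let $\cE$ have weight at most $\Delta$, where $\Delta\ge1$ is an integer, and put $\eta=1/(10\Delta^3)$. Define
\[
\bB_{ii}=\eta^2h_i,\qquad\text{and}\qquad \bB_{ij}=\eta J_{ij},\quad \bB_{ji}=-\eta\quad\text{for } i<j \text{ with } J_{ij}\neq0 .
\]
All other entries are zero. Each row and column of $\bB$ has $1$-norm at most $\eta\Delta$, so $\|\bB\|_2\le\eta\Delta\le1/10$. For $X\subseteq[k]$, let $S(X)$ contain column $k+i$ for $i\in X$ and column $i$ for $i\notin X$.

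\begin{lemma}\label{lem:matrix}
If $1\le f\le1+\eta^2/2$, then every $f$-dominant set of $\bM=(\bI_k\ \ \bI_k+\bB)$ equals $S(X)$ for a local maximum $X$ of $\cE$.
\end{lemma}

\begin{proof}
Let $S$ be $f$-dominant. Put $X=\{i\in[k]:k+i\in S\}$ and $Y=[k]\setminus S$. Then $|X|=|Y|$, and $\bP=(\bI_k+\bB)_{Y,X}$ satisfies $|\det\bP|=|\det\bM_S|\ne0$. For $i\in Y$, the coefficients of the $i$th unit vector on the selected columns of $\bI_k+\bB$ form column $i$ of $\bP^{-1}$. Hence the entries of $\bP^{-1}$ are bounded by $f\le2$. If there were an $i\in Y\setminus X$, then row $i$ of $\bP$ would have $1$-norm at most $1/10$, giving $1=(\bP\bP^{-1})_{ii}\le1/5$. Therefore $Y=X$ and $S=S(X)$.

For any $Z\subseteq[k]$ and $i\notin Z$, the Schur complement formula gives
\begin{align*}
\frac{\det\bM_{S(Z\cup\{i\})}}{\det\bM_{S(Z)}}
&=\pm\Big(1+\bB_{ii}-\bB_{i,Z}(\bI+\bB_{Z,Z})^{-1}\bB_{Z,i}\Big)\\
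&=\pm\Big(1+\eta^2\big(\cE(Z\cup\{i\})-\cE(Z)\big)+\theta\Big),
\qquad |\theta|\le\frac{(\eta\Delta)^3}{1-\eta\Delta}\le\frac{\eta^2}{9}.
\end{align*}
The expression in parentheses is positive, and $\cE$ takes integer values. Thus a change of one bit that increases $\cE$, in either direction, multiplies the volume by at least $1+8\eta^2/9>f$. No such change is possible at $X$.
\end{proof}

The admissible range of $f$ depends only on the weight of $\cE$. It therefore suffices to construct hard quadratic functions of constant weight.

\section{Encodings that check every bit they read}\label{sec:enc}

A \emph{system} $\Phi$ of size $s\ge 4$ consists of at most $s$ variables over $\F_2$, at most $s$ equations of degree at most two, and a nonempty list of at most $s$ linear forms $\lambda_i$, called its \emph{outputs}. All systems below have at least one solution.

\begin{definition}\label{def:checker}
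An $(F,\alpha,\delta)$-checker for $\Phi$ consists of a map $\Enc$ from the solutions to $\{0,1\}^N$ and a list of tests. Each test carries the index of an output and reads a fixed set of at most $F$ positions of a word. It then either rejects, or accepts and returns a bit. We require the following.
\begin{enumerate}
\item[(C1)] A random test has a uniform index and reads each position with probability at least $1/N$.
\item[(C2)] On $\Enc(w)$, every test with index $i$ accepts and returns $\lambda_i(w)$.
\item[(C3)] Every word $y$ has a decoding $w$, which is a solution with the following property. Let $\err(y)$ be the probability that a random test accepts $y$ and reads a position at which $y$ differs from $\Enc(w)$. Then, for every solution $w'$,
\[
\err(y)\le\alpha\dist(y,\Enc(w')),\qquad\text{and}\qquad \dist(y,\Enc(w'))\ge\delta\ \text{ if } w'\ne w .
\]
\end{enumerate}
\end{definition}

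We construct checkers of polynomial size with constant $F$ and $\alpha\le1/(50F^2)$. They depend on a repetition parameter $r$, which will be fixed as a large absolute constant. Bounds on $F$ and $\alpha$, such as $O(r^3)$ and $2^{-\Omega(r)}$, hold with absolute constants. Bounds on sizes may have constants that depend on $r$. In each construction, $N$ and the number of tests depend only on $r$, $s$ and the numbers of variables, equations and outputs.

\subsection{A checker of exponential size}

\begin{lemma}\label{lem:base}
Every system of size $s$ has an $(O(r^3),2^{-\Omega(r)},1/4)$-checker with $2^{O(s^2)}$ positions and tests. Each bit of $\Enc(w)$ is a polynomial of degree at most two in $w$.
\end{lemma}

\begin{proof}
The positions are the polynomial functions $g$ of degree at most two, and $\Enc(w)$ has the bit $g(w)$ at position $g$. Given a word $y$, let $\Lambda$ be a nearest linear form on the space of positions, and let $\mu=\dist(y,\Lambda)$. Call $g$ \emph{deviant} if $y(g)\ne\Lambda(g)$.

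To \emph{probe} a position $g_1$, draw $g_2,\dots,g_r$, and reject unless $y(g_i)+y(g_j)=y(g_i+g_j)$ for all $i<j$. The result of the probe is $y(g_1)$. We claim that, for uniform $g_1$,
\begin{equation}\label{eq:probe}
\mathbb P(\text{the probe accepts and reads a deviant position})\le2^{-\Omega(r)}\mu .
\end{equation}
In this event some $g_i$ is deviant, and for each $j\ne i$ one of $g_j$ and $g_i+g_j$ is deviant. The probability is thus at most $r\mu(2\mu)^{r-1}$, which proves \eqref{eq:probe} when $\mu\le1/4$. When $\mu>1/4$, Theorem~\ref{th:blr}, applied to disjoint pairs, bounds the probability of acceptance by $(3/4)^{\lfloor r/2\rfloor}$. This proves \eqref{eq:probe} in that case too.

To \emph{evaluate} $g$, draw $g'$, probe $g'$ and $g'+g$, and let $\langle g\rangle$ be the sum of the two results. The test repeats the following step $r$ times. It draws affine functions $a,b$ and a linear combination $\phi$ of the polynomials that define the equations, and it requires
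\[
\langle1\rangle=1,\qquad\langle ab\rangle=\langle a\rangle\langle b\rangle,\qquad\langle\phi\rangle=0 .
\]
It then draws an index $i$ and returns $\langle\lambda_i\rangle$. Properties (C1) and (C2) hold by construction. The test makes $O(r)$ probes, each at a uniform position, so \eqref{eq:probe} also holds for the whole test.

Distinct linear forms are at distance $1/2$, so every linear form other than $\Lambda$ is at distance at least $1/4$ from $y$. If $\Lambda=\Enc(w)$ for a solution $w$, then (C3) follows with this $w$.

Otherwise, all words $\Enc(w')$ are at distance at least $1/4$ from $y$, and one of three things happens. Either $\Lambda(1)\ne1$, or the bilinear form $\Lambda(ab)-\Lambda(a)\Lambda(b)$ is nonzero, or $\Lambda$ is evaluation at a point that violates an equation. In each case, the values of $\Lambda$ fail one step with probability at least $1/4$. The test therefore accepts with probability at most $(3/4)^r+2^{-\Omega(r)}$, and (C3) holds with any solution $w$.
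\end{proof}

\subsection{Reduction to small systems}\label{sec:outer}

We now replace a system $\Phi$ of size $s$ by polynomially many systems of polylogarithmic size. Put $h=\lceil\log_2s\rceil$, let $\ell$ be the least integer with $h^\ell\ge2s$, and put $d=6\ell h$. Let $\K$ be the smallest field of characteristic two with $q\ge C2^rd^3$ elements. Then $q=(\log s)^{O(1)}$ and $q^\ell=s^{O(1)}$. Fix sets $H\subset H'\subset\K$ with $|H|=h$ and $|H'|=d+1$.

\paragraph{Polynomials.}
Add one variable for each output, together with its defining equation. Add the equation $w_x^2=w_x$ for each variable. Finally, add variables that are required to vanish, until the variables are indexed by $H^\ell$. The solutions of the new system over $\K$ correspond bijectively to those of $\Phi$. Padding with trivial equations, we write it as
\[
\sum_{x,x'\in H^\ell}\big(A_2(x,x',z)w_xw_{x'}+A_1(x,x',z)w_x+A_0(x,x',z)\big)=0,\qquad z\in H^{2\ell}.
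\]
Extend $A_0,A_1,A_2$ to polynomials in $\xi=(x,x',z)\in\K^{4\ell}$ of degree less than $h$ in each coordinate. Write $\bar\xi=(x',x,z)$, and let $\xi^{j\to a}$ be $\xi$ with its $j$th coordinate replaced by $a$.

For a tuple $\bp=(W,G_0,\dots,G_{2\ell})$ of functions on $\K^{4\ell}$, the \emph{local conditions at $\xi$} are the following.
\begin{enumerate}
\item[(i)] On $H'$, the map $a\mapsto W(\xi^{j\to a})$ is a polynomial of degree less than $h$ for $j\le\ell$, and is constant for $j>\ell$.
\item[(ii)] $G_0(\xi)=A_2(\xi)W(\xi)W(\bar\xi)+A_1(\xi)W(\xi)+A_0(\xi)$.
\item[(iii)] $G_j(\xi)=\sum_{a\in H}G_{j-1}(\xi^{j\to a})$ for $1\le j\le2\ell$, and $G_{2\ell}(\xi)=0$.
\end{enumerate}
For a solution $w$, let $W$ be the polynomial in $x$, of degree less than $h$ in each coordinate, that interpolates $w$. Define the $G_j$ by (ii) and (iii). Then $G_{2\ell}$ is a polynomial in $z$, of degree less than $h$ in each coordinate, that vanishes on $H^{2\ell}$. Hence it is zero. The resulting tuple $\bp_w$ has total degree at most $d$ and satisfies the local conditions everywhere.

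Conversely, suppose that a tuple $\bp$ of degree at most $d$ satisfies the local conditions at half of the points or more. Each condition states that certain polynomials of degree at most $3d<q/2$ vanish at $\xi$. By the Schwartz--Zippel lemma, these polynomials are zero. By (i), $W$ is the interpolant of a vector $w$. By (ii) and (iii), $w$ is a solution and $\bp=\bp_w$.

\paragraph{Blocks and labels.}
For an output index $i$ and a point $\xi$, let $\Gamma_{i,\xi}:\K\to\K^{4\ell}$ be the interpolating curve that visits, at fixed parameter values, the points $\xi$, $\bar\xi$, all $\xi^{j\to a}$ with $a\in H'$, and $(x_i,0,0)$. Here $x_i$ indexes the variable of output $i$. The degree of this curve is at most $4\ell(d+1)+2\le d^2$. A \emph{block} is a tuple $\cB=(i,\xi,a,b)$ with $a,b\in\K^{4\ell}$. It defines the map
\[
\psi_\cB(\tau,u,v,t)=u\,\Gamma_{i,\xi}(\tau)+va+tb .
\]
A \emph{label} of $\cB$ is a tuple of $2\ell+2$ polynomials in $(\tau,u,v,t)$, of total degree at most $2d^3$ and degree at most $d$ in $t$, that satisfies the local conditions at $\xi$. In these conditions, the value at $\Gamma_{i,\xi}(\tau)$ is read at $(\tau,1,0,0)$. For every solution $w$, the tuple $\bp_w\circ\psi_\cB$ is a label.

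A \emph{pair} $(\cB,\zeta)$ consists of a block and a parameter $\zeta=(\tau,u,v,t)$ with $v\ne0$. It \emph{lies over} the point $\psi_\cB(\zeta)$. One can choose $i,\xi,b,\zeta$ freely and solve for $a$, so equally many pairs lie over each point. Two distinct tuples of degree at most $2d^3$ agree on at most a fraction $2d^3/(q-1)\le2^{-r}$ of the parameters.

\paragraph{The comparison.}
Suppose that every block has a label $L_\cB$. The \emph{value} of a pair $(\cB,\zeta)$ is $L_\cB(\zeta)\in\K^{2\ell+2}$. For $\theta,\beta\in\K$, the \emph{fingerprint} of a vector $(e_j)$ is the bit $\Tr(\beta\sum_j\theta^je_j)$, where $\Tr$ is the trace from $\K$ to $\F_2$. For random $(\theta,\beta)$, distinct values have distinct fingerprints with probability at least $1/3$.

The \emph{comparison} draws $r$ points, $r$ pairs over each of them, and $r$ choices of $(\theta,\beta)$. It passes if, at each point, the values of the $r$ pairs have the same fingerprint for every chosen $(\theta,\beta)$. Each pair that it draws is uniformly distributed.

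\begin{lemma}\label{lem:outer}
For a solution $w'$, let $\nu(w')$ be the fraction of blocks with $L_\cB\ne\bp_{w'}\circ\psi_\cB$. Let $w$ minimize this fraction, put $\nu=\nu(w)$, and call $\cB$ wrong if $L_\cB\ne\bp_w\circ\psi_\cB$. Then $\nu(w')\ge1/3$ for all $w'\ne w$, and
\[
\mathbb P(\text{the comparison passes and involves a wrong block})\le2^{-\Omega(r)}\nu .
\]
\end{lemma}

\begin{proof}
For $w'\ne w$, the tuples $\bp_w$ and $\bp_{w'}$ differ at a fraction at least $1-d/q\ge 2/3$ of the points, hence on at least $2/3$ of the blocks. This gives $2\nu(w')\ge\nu(w')+\nu\ge2/3$.

If the comparison passes and involves a wrong block, then one of the following events occurs.
\begin{enumerate}
\item[(a)] A pair with a wrong block has the value prescribed by $\bp_w$.
\item[(b)] Two pairs drawn over the same point have distinct values, but all their fingerprints agree.
\item[(c)] At each of the $r$ points all values agree, and at one of the points all $r$ blocks are wrong.
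\end{enumerate}
Event (a) has probability at most $r^22^{-r}\nu$. In (b), one of the two blocks is wrong, so the probability is at most $r^3(2/3)^r\nu$. For (c) we distinguish two cases.

Suppose first that $\nu\le1/2$. Let $\nu_x$ be the fraction of the pairs over $x$ whose block is wrong. Two random parameters of a random block give independent uniform points, unless their components $(v,t)$ are proportional. This exception has probability $1/q$. Therefore the operator that averages a function of the points over each block has squared norm at most $1/q$ on functions of mean zero. Applying its adjoint to the indicator of the wrong blocks gives $\operatorname{Var}(\nu_x)\le\nu/q$. By Chebyshev's inequality, (c) has probability at most
\[
r\,\mathbb E\,\nu_x^r\le r\big((3/4)^{r-1}\nu+16\nu/q\big)\le2^{-\Omega(r)}\nu .
\]

Suppose now that $\nu>1/2$. We claim that two random pairs over a random point have the same value with probability less than $1-c$, where $c$ is the constant of Theorem~\ref{th:ldt}. Then (c) has probability at most $(1-c)^r\le2(1-c)^r\nu$, as required.

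Assume that the claim fails, and let $\bg(x)$ be a most frequent value over $x$. A random pair then agrees with $\bg$ with probability at least $1-c$. For random $\cB,\tau,u$ and $v\neq 0$, the map $t\mapsto\psi_\cB(\tau,u,v,t)$ is a uniformly random parametrized line, and $L_\cB$ has degree at most $d$ on it. By Theorem~\ref{th:ldt}, for every $\kappa\in\K^{2\ell+2}$ the function $\kappa\cdot\bg$ is within distance $2c$ of a polynomial $p_\kappa$ of degree at most $d$. Since $6c<1-d/q$, the map $\kappa\mapsto p_\kappa$ is linear. Thus $p_\kappa=\kappa\cdot\bp$ for a tuple $\bp$, and averaging over $\kappa$ gives $\dist(\bg,\bp)\le4c$.

A random pair therefore agrees with $\bp$ with probability at least $1-5c$. A block with $L_\cB\ne\bp\circ\psi_\cB$ disagrees with $\bp$ at half of its parameters or more, so the fraction of such blocks is at most $10c\le1/2$. The remaining blocks show that $\bp$ satisfies the local conditions at half of the points or more. Hence $\bp=\bp_{w'}$ for a solution $w'$ with $\nu(w')\le1/2$. This contradicts $\nu>1/2$.
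\end{proof}

\subsection{A checker of polynomial size}

\begin{prop}\label{prop:checker}
There are absolute constants $F$, $\alpha\le1/(50F^2)$ and $\delta>0$ such that every system of size $s$ has an $(F,\alpha,\delta)$-checker with $s^{O(1)}$ positions and tests. The map $\Enc$ is computed by a circuit of fan-in two, polynomial size and depth $O(\log s)$. This circuit and the list of tests are computable from the system in NC.
\end{prop}

\begin{proof}
Write the coefficients of a label in a basis of $\K$ over $\F_2$. The labels of $\cB$ are then the solutions of a quadratic system $\Phi_\cB$. We give it a list of outputs with two halves of equal length. The first half consists of the fingerprints of $L_\cB(\zeta)$ for all $(\zeta,\theta,\beta)$. The second half repeats a single form. This form takes the $W$-component of the label at the parameter where the curve visits $(x_i,0,0)$, and applies a fixed $\F_2$-linear map $\K\to\F_2$ with $1\mapsto1$. The size of $\Phi_\cB$ is $(\log s)^{O(1)}$.

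Suppose that the systems $\Phi_\cB$ have $(F',\alpha',\delta')$-checkers, all with the same numbers of positions and tests. Let $\Enc(w)$ be the concatenation of the encodings of the labels $\bp_w\circ\psi_\cB$. A test for $\Phi$ carries out the comparison, and obtains each fingerprint by calling a random test of $\Phi_\cB$ with the corresponding index. It then calls a test of its first block, with a random index from the second half, and returns the result. It rejects if the comparison fails or if any call rejects. Its index is the index $i$ of its first block. It makes $r^3+1$ calls and satisfies (C2). It also satisfies (C1), because the first block is uniform and receives a call from each half.

To verify (C3), take a word $y$. Let $y_\cB$ be its part for block $\cB$, and let $L_\cB$ be the decoding of $y_\cB$. Choose $w$ as in Lemma~\ref{lem:outer}. For any solution $w'$, averaging (C3) over the blocks gives
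\[
\mathbb E_\cB\err(y_\cB)\le\alpha'\dist(y,\Enc(w')),\qquad
\delta'\nu(w')\le\dist(y,\Enc(w')).
\]
The second inequality shows that $\dist(y,\Enc(w'))\ge\delta'/3$ for $w'\ne w$.

Each call has a uniform block and an independent index, which is uniform on one half of the list. Thus, with probability at most $2\,\mathbb E_\cB\err(y_\cB)$, it accepts and reads a bit that differs from the encoding of $L_\cB$. Suppose that this happens for no call, and that the test accepts and reads a bit that differs from $\Enc(w)$. Then the comparison of the labels passes and involves a wrong block. By Lemma~\ref{lem:outer} and $\nu(w)\le\nu(w')$, we obtain a checker for $\Phi$ with parameters
\[
\Big((r^3+1)F',\ \ 2(r^3+1)\alpha'+2^{-\Omega(r)}/\delta',\ \ \delta'/3\Big).
\]

Apply this reduction twice, and use Lemma~\ref{lem:base} on the resulting systems, which have size $(\log\log s)^{O(1)}$. We obtain $F=O(r^9)$, $\alpha=2^{-\Omega(r)}$ and $\delta=1/36$. Fix $r$ so large that $\alpha\le1/(50F^2)$. The numbers of positions and tests are then polynomial in $s$.

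Each bit of the label $\bp_w\circ\psi_\cB$ is a polynomial of degree at most two in $w$ over $\F_2$. Hence $\Enc$ is a composition of three quadratic maps, each of depth $O(\log s)$. Their coefficients, and those of the systems $\Phi_\cB$, are sums of polynomially many terms, each obtained by arithmetic and interpolation on polylogarithmically many bits. The tests are indexed by a product of explicit sets of polynomial size. All of these objects are therefore computable in NC, without knowing a solution.
\end{proof}

\subsection{Bounding the number of tests per bit}

A position may be read by many tests, so we replace it by copies. Suppose that $\Phi$ has a unique solution, with encoding $y^*$. An \emph{occurrence} $(t,x)$ consists of a test $t$ and a position $x$ that it reads. Let $d_x$ be the number of occurrences of $x$. By (C1), $d_x$ is at least the number of tests divided by $N$. Thus (C3) gives, for every word $y$,
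\begin{equation}\label{eq:static}
\#\{t:\ t\text{ accepts }y\text{ and reads some }x\text{ with }y_x\ne y^*_x\}\le\alpha\sum_{x:\,y_x\ne y_x^*}d_x .
\end{equation}

A \emph{register} has one bit for each occurrence, and the \emph{correct} value of the bit $(t,x)$ is $y^*_x$. On the occurrences of each position we place a $D$-regular expander from Theorem~\ref{th:exp}, with $2^F(F+1)\lambda^2\le\alpha/4$.

A \emph{sample} of a test $t$ chooses, for each position $x$ read by $t$, two neighbors of $(t,x)$ with replacement, and reads their bits. It \emph{accepts} if the two bits agree for every $x$ and $t$ accepts these common values. We list the samples of $t$ with equal multiplicities, so that each test has exactly $K=D^{2F}$ of them. Each bit of the register is read by at most $DK$ samples.

\begin{lemma}\label{lem:register}
If a register has $b$ incorrect bits, then at most $3\alpha Kb$ samples accept and read an incorrect bit.
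\end{lemma}

\begin{proof}
Let $\mu_x$ be the fraction of incorrect bits among the occurrences of $x$, and let $\mu_{t,x}$ be this fraction among the neighbors of $(t,x)$. Then
\[
\sum_xd_x\mu_x=b,\qquad\sum_{(t,x)}(\mu_{t,x}-\mu_x)^2\le\lambda^2b .
\]
Fix a test $t$ and a pattern of values on its positions. Put $(u_x,v_x)=(\mu_{t,x},\mu_x)$ where the pattern differs from $y^*$, and $(u_x,v_x)=(1-\mu_{t,x},1-\mu_x)$ elsewhere. The fraction of the samples of $t$ that read this pattern twice is $\prod_xu_x^2$. We have $u_x^2\le1$ and $u_x^2\le(1+1/F)v_x+(F+1)(u_x-v_x)^2$. Replacing the factors one at a time by $\min\{1,(1+1/F)v_x\}$ gives
\[
\prod_xu_x^2\le e\prod_xv_x+(F+1)\sum_x(\mu_{t,x}-\mu_x)^2 .
\]
Let $y$ be a random word that differs from $y^*$ at each position $x$ independently with probability $\mu_x$. It shows the pattern with probability $\prod_xv_x$. Now sum over all tests, and over the at most $2^F$ accepted patterns of each test that differ from $y^*$. By \eqref{eq:static}, the total is at most $e\alpha b+2^F(F+1)\lambda^2b\le3\alpha b$. Multiplying by $K$ finishes the proof.
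\end{proof}

\section{The complexity of strong rank-revealing QR}\label{sec:main}

We first convert a circuit into a quadratic function of constant weight. We then show that this function has only one local maximum, and transfer the result to matrices.

\subsection{The reduction}

Consider an instance $w_1,\dots,w_s$ of the circuit value problem. For $g\in[s]$, let $\Phi_g$ consist of the equations that define $w_1,\dots,w_g$, with all its variables as outputs. A NAND gate gives an equation $w_j=1+w_aw_b$, so $\Phi_g$ is a system of size $s$ with a unique solution. Let $y_g^*$ be the encoding of this solution given by Proposition~\ref{prop:checker}.

By (C2), each of $w_1,\dots,w_{g-1}$ is a known function of at most $F$ bits of $y^*_{g-1}$. Hence we can construct a circuit $\mathcal C_g$, of fan-in at most two and depth $O(\log s)$, that maps $y^*_{g-1}$ to $y^*_g$. The circuit $\mathcal C_1$ has no inputs. Similarly, let $\mathcal C_{s+1}$ map $y^*_s$ to $w_s$.

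We describe the quadratic function by bits and rules. A \emph{rule} has a target bit and reads a set of at most $2F$ other bits. It is a partial function of the bits that it reads, with values in $\{0,1\}$. Every bit also has a correct value, which is used only in the analysis. There are three kinds of rules.

\begin{enumerate}
\item \emph{Copying.} For each $g\in[s]$ we create a complete binary tree of registers for $\Phi_g$. In a register other than the root, the bit $(t,x)$ is the target of $K$ rules, one for each sample of $t$ in the parent register. Such a rule is defined when the sample accepts, and its value is the common value read for $x$.

\item \emph{Computing.} We define recursively how to obtain a \emph{fresh bit} for a node of $\mathcal C_g$. For an input $x$, take the bit of an occurrence of $x$ in an unused leaf register of tree $g-1$. For a gate, create a new bit that is the target of five rules. Each of these rules evaluates the gate on its own fresh bits for the inputs of the gate. The correct value of a fresh bit is the value of its node on the input $y^*_{g-1}$.

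\item \emph{Loading.} In the root of tree $g$, the bit $(t,x)$ is the target of $K$ rules. Each of them copies its own fresh bit for the output $x$ of $\mathcal C_g$.
\end{enumerate}
We also create one fresh bit for the output of $\mathcal C_{s+1}$, and call it the \emph{answer bit}.

Obtaining one fresh bit uses $10^{O(\log s)}$ bits and leaf registers. Thus loading the root of tree $g$ uses polynomially many leaves of tree $g-1$, and this number does not depend on the depth of tree $g$. We can therefore give all trees the same depth $O(\log s)$. The construction has polynomial size. It is computable in NC, since each fresh bit, and the leaf register reserved for it, can be indexed by its path in the recursion.

Finally, for every rule and every pattern $\pi$ in its domain, we add an auxiliary bit $z$ and the term
\begin{equation}\label{eq:term}
z\,\Big(2-4\cdot\#\{\text{bits read that differ from }\pi\}+\mathbf 1[\text{the target equals the value of the rule at }\pi]\Big).
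\end{equation}
Let $\cE$ be the sum of these terms. The expression in parentheses is affine in the bits, so $\cE$ is a quadratic function. Each bit takes part in a bounded number of rules, and each rule has at most $2^{2F}$ patterns. The weight of $\cE$ is therefore bounded by an absolute integer constant $\Delta_0$.

\subsection{Hardness results}

\begin{theorem}\label{th:quad}
There is an absolute constant $\Delta_0$ such that every instance of the circuit value problem can be converted in NC into a quadratic function of weight at most $\Delta_0$ with exactly one local maximum. A designated bit of this local maximum is the output of the circuit.
\end{theorem}

\begin{proof}
A local maximum of $\cE$ exists. Consider any one of them. The coefficient of $z$ in \eqref{eq:term} is at least $2$ if the bits read show the pattern $\pi$, and at most $-1$ otherwise. Hence $z=1$ exactly when they show $\pi$. Call a rule \emph{active} if it is defined on the current bits. An active rule has exactly one auxiliary bit equal to one, and any other rule has none.

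We show that all non-auxiliary bits are correct. We treat the gate bits and the registers one at a time, in an order in which every rule reads only bits treated before its target. Assume that all earlier bits are correct. Then all rules with a target in the current gate bit or register are active and give the correct value. If $v$ is an incorrect bit there, changing $v$ alone increases $\cE$ by
\begin{equation}\label{eq:gain}
\#\{\text{rules with target }v\}-4\cdot\#\{\text{active rules that read }v\}.
\end{equation}

A gate bit, or a bit of a leaf register, is the target of at least five rules and is read by at most one. For such a bit \eqref{eq:gain} is positive, so the bit must be correct.

Now consider a register with two children, and suppose that it has $b\ge1$ incorrect bits. An active rule that reads one of them comes from a sample that accepts and reads an incorrect bit. By Lemma~\ref{lem:register}, there are at most $3\alpha Kb$ such samples. Each of them gives at most $2F$ rules, and each rule reads at most $2F$ bits. The sum of \eqref{eq:gain} over the incorrect bits is therefore at least
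\[
Kb-4\cdot2F\cdot2F\cdot3\alpha Kb=(1-48\alpha F^2)Kb>0 .
\]
Thus changing one of these bits increases $\cE$, a contradiction.

All bits are now determined, and the answer bit equals $w_s$.
\end{proof}

A quadratic function of weight at most $\Delta_0$ in $k$ variables takes $O(k)$ values, so sequential local search ends after $O(k)$ steps. Theorem~\ref{th:quad} thus shows that finding a local maximum is P-complete for constant weight. We now state our main result.

\begin{theorem}\label{th:main}
There is an absolute constant $f_0>1$ such that every instance of the circuit value problem can be converted in NC into a matrix $\bM\in\mathbb Z^{k\times2k}$ and a column index $j$ with the following properties.
\begin{enumerate}
\item The entries of $\bM$, and the number of nonzero entries in each row and column, are bounded by absolute constants. Moreover, $\sigma_1(\bM)/\sigma_k(\bM)<1.2$.
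\item For every $f\in[1,f_0]$, the matrix $\bM$ has exactly one $f$-dominant set. This set contains $j$ if and only if the circuit outputs $1$.
\end{enumerate}
Consequently, for every fixed rational $f\in(1,f_0]$, finding an $f$-dominant set of an integer matrix of full row rank is P-complete.
\end{theorem}

\begin{proof}
Apply the construction of Section~\ref{sec:vol} to the function of Theorem~\ref{th:quad}, with $\eta=1/(10\Delta_0^3)$. Put $f_0=1+\eta^2/2$. Multiplying \eqref{eq:M} by $\eta^{-2}$ gives a matrix with bounded integer entries and the stated sparsity, and it does not change the dominant sets. The singular values of $\bI_k+\bB$ lie in $[0.9,1.1]$, so the condition number is at most $\sqrt{2.21/1.81}<1.2$.

An $f$-dominant set exists for every $f\ge1$. For $f\le f_0$, Lemma~\ref{lem:matrix} shows that it equals $S(X)$, where $X$ is the unique local maximum. We take $j=k+i$, where $i$ is the index of the answer bit.

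For fixed $f>1$, the problem is solved in polynomial time by column interchanges from any invertible $\bM_S$. Indeed, each interchange multiplies the positive integer $|\det\bM_S|$ by more than $f$, and this integer has polynomially many digits.
\end{proof}

\begin{corollary}
Suppose that an algorithm with polynomial work and polylogarithmic depth selects the pivots of a strong RRQR factorization with parameter $f_0$, for integer matrices and a given $k$. Then $\mathrm{P}=\mathrm{NC}$. If the algorithm is randomized and succeeds with probability at least $2/3$, then $\mathrm{P}\subseteq\mathrm{RNC}$. Both statements remain true if the algorithm is only required to work on $m\times n$ matrices of rank $k=n/2$ with $m=n^a$, for any fixed integer $a\ge1$.
\end{corollary}

\begin{proof}
Append zero rows to the matrix of Theorem~\ref{th:main}. This does not change $\bR_{11}^{-1}\bR_{12}$, so pivots that satisfy \eqref{eq:strong} reveal the output of the circuit. In the randomized case, \eqref{eq:strong} can be verified in NC by computing determinants, so failures are detected.
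\end{proof}

The corollary covers the tall and skinny matrices considered in \cite{GX}. On the hard instances, every embedding of the range preserves all ratios of volumes exactly, because the rank equals $k$. The sketch thus poses the same selection problem as the original matrix.

We finish with the case $f=1$, where the argument for polynomial time no longer applies.

\begin{theorem}\label{th:pls}
Finding a $1$-dominant set of an integer matrix of full row rank is PLS-complete, even for $k\times2k$ matrices of condition number less than $1.2$. If an $f$-dominant set can be found, for every rational $f>1$, in time polynomial in the bit lengths of $\bM$ and $f$, then every problem in PLS is solvable in polynomial time.
\end{theorem}

\begin{proof}
The problem belongs to PLS. The feasible solutions are the sets $S$ with $\bM_S$ invertible, the objective is $|\det\bM_S|$, and neighbors differ by one interchange. For hardness, apply Lemma~\ref{lem:matrix} to an arbitrary quadratic function, and multiply the matrix by $\eta^{-2}$. Its entries and the number $f=1+\eta^2/2$ have polynomial bit length, and its condition number is bounded as before. Every $f$-dominant set, and in particular every $1$-dominant set, gives a local maximum of the quadratic function. Finding such a local maximum is PLS-complete \cite{SY}.
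\end{proof}

\section{Conclusions}

Sketching reduces a strong RRQR factorization to a selection problem on a smaller matrix. We have shown that this problem is P-complete when the parameter is a constant sufficiently close to one, and PLS-complete when it equals one. These results concern the guarantee \eqref{eq:strong} itself, so they apply to every method that provides it. Theorem~\ref{th:quad} does not involve matrices and may be useful for other local search problems with a constant improvement threshold.

The constant $f_0$ inherits the losses of the PCP construction and is far closer to one than the parameters used in practice. We have not proved P-hardness for $f=2$. Such a result would need matrices of a different form, since the first $k$ columns of \eqref{eq:M} are always $1.1$-dominant.

\end{document}
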